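\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={7in, 9in}]{geometry}
\usepackage{cite}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\overline{M}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Proof that the Best Lipschitz Fit Can Be Estimated\\ with a Dimension-Free Simulation Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Best Lipschitz Fit Overview}

A stochastic simulation can be run at any covariate $x$ in a convex set $\X\subseteq\R^q$, and a replication at $x$ has unknown mean $\mu(x)$. Plausible screening \cite{epn} uses replications at some covariates to rule out others. Let $\M_\lambda$ be the set of functions on $\X$ whose Euclidean Lipschitz constant is at most $\lambda$. If the design points $X_1,\ldots,X_k$ receive $n_i$ replications, with sample means $\hat\mu_i$ and sample standard deviations $\hat\sigma_i$, the discrepancy of a function $\phi$ is
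$$d^1(\phi)=\sum_{i=1}^k\frac{\sqrt{n_i}\,|\phi(X_i)-\hat\mu_i|}{\hat\sigma_i}.$$
Let $D_\alpha$ be the $1-\alpha$ quantile of $d^1(\mu)$ for normal replications. In the feasibility problem, $x$ is discarded when the infimum of $d^1(\phi)$ over $\phi\in\M_\lambda$ with $\phi(x)\geq c$ exceeds $D_\alpha$. This is valid if $\lambda$ is at least the Lipschitz constant $\lambda^\star$ of $\mu$, which is usually unknown.

Keslin, Apley and Nelson \cite{kan} propose estimating $\lambda^\star$ from the simulation output. Keslin \cite{keslin} studies a lower confidence bound for it, and points out that no upper bound is available. For design points drawn independently from a measure $\pi$ and bounded replication counts, he shows that $\inf_{\phi\in\M_\lambda}d^1(\phi)$ exceeds $\E d^1(\mu)$ by order $k$ whenever
$$\rho(\lambda)=\inf_{\phi\in\M_\lambda}\int|\phi-\mu|\,d\pi$$
is positive.

The size of $\rho(\lambda)$ says much more than its positivity. It is the error made by assuming the constant $\lambda$, and it is meaningful even when $\lambda^\star=\infty$. Its inverse,
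$$\lambda_\eta=\inf\{\lambda\geq0:\rho(\lambda)\leq\eta\},$$
is the Lipschitz constant of $\mu$ up to an average error $\eta$. However, $\rho(\lambda)$ is the value of an optimization problem over functions of $q$ variables. An independent design can need $2^{q/2}$ points to estimate it (Theorem \ref{thm:lower}(a)).

We prove that a different design removes the dependence on the dimension entirely. Suppose that $\mu$ is any Borel function with values in $[0,1]$, that the variances are bounded, and that $\pi$ is log-concave. For example, $\pi$ may be normal, or uniform on a convex body. Then $\rho(\lambda)$ can be estimated to within $\epsilon$ from a number of replications that depends on \emph{none of $q$, $\lambda$ and $\pi$}. With the same budget, one can evaluate to within $\epsilon$, at any given covariate, a fixed function that is exactly $\lambda$-Lipschitz and fits $\mu$ within $\epsilon$ of optimally (Theorem \ref{thm:main}). This gives upper and lower confidence bounds for $\lambda_\eta$, and a finite-sample guarantee for screening with an estimated constant.

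The design is \emph{single-stage}: all its points are chosen before any output is seen. Its size is exponential in a power of $1/\epsilon$, so the result concerns what is possible and is not a practical recipe. We prove that every dimension-free single-stage design has this defect (Theorem \ref{thm:lower}(b)). The best power lies between $1/2$ and $5$. We do not determine it, and the lower bound does not cover sequential designs.

The closest earlier result we know is that of Backurs, Blum and Gupta \cite{bbg}. They solve the same two tasks for arbitrary covariate distributions, with a number of labels that is free of $\lambda$ but exponential in the dimension. Local evaluation of a Lipschitz correction was introduced by Jha and Raskhodnikova \cite{jr}. For functions from the grid $\{1,\ldots,n\}^q$, with its graph metric, to $[0,r]$, Lange et al.\ \cite{llrv} attain twice the optimal error with $(q^r\log n)^{O(\log r)}$ queries. They also show that dependence on $q$ is unavoidable in their model. Learning a whole Lipschitz function on $\R^q$, at a cost that grows with $q$, is studied in \cite{bk,lmv}. Dimension-free tests are known for surface area \cite{neeman}, but they do not estimate the distance to the property.

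\section{Lipschitz Fit Estimation Proofs}

We first treat a slightly more general problem. An \emph{observation} at $x$ is a random variable $Y\in[0,1]$ whose law is an arbitrary, unknown, Borel function of $x$. Observations are independent given the design. For $X\sim\pi$ and an observation $Y$ at $X$, set
$$R(\phi)=\E|Y-\phi(X)|,\qquad R^\star=\inf_{\phi\in\M_\lambda}R(\phi).$$
Clipping shows that the infimum can be restricted to functions with values in $[0,1]$. Throughout, $C$ is an absolute constant whose value may change, and
$$N(\epsilon,\delta)=\exp\left\{C\epsilon^{-5}\log^4(1/\delta)\right\}.$$
Our goal is the following statement.

\begin{theorem}\label{thm:main}
Let $\lambda>0$, $0<\delta\leq\epsilon\leq1/2$ and $0<\alpha\leq1/2$. Suppose that $\pi$ has a log-concave density or, more generally, that Assumption 1 below holds with $\beta\leq\lambda^2/\epsilon$.

(a) There is a non-random $\phi^\circ\in\M_\lambda$, with values in $[0,1]$ and not depending on $\delta$ or $\alpha$, such that
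$$R(\phi^\circ)\leq R^\star+\epsilon.$$
For every $x\in\X$, a single-stage design with at most $N(\epsilon,\delta)\log(1/\alpha)$ observations yields an estimate $\hat\phi(x)$ with $\Prob(|\hat\phi(x)-\phi^\circ(x)|>\delta)\leq\alpha$.

(b) A single-stage design with at most $N(\epsilon,\epsilon)\log(1/\alpha)$ observations yields an estimate $\hat R$ with $\Prob(|\hat R-R^\star|>\epsilon)\leq\alpha$.
\end{theorem}

When $q$ is large, our design points are typically so far apart that the Lipschitz constraints between them say nothing. We use tail probabilities instead. A Lipschitz function has normal tails under small random perturbations of the covariate. Lemma \ref{lem:lip} goes in the other direction, turning tail probabilities into a Lipschitz function with the matching constant. Lemmas \ref{lem:stable} and \ref{lem:fixed} set up a contraction that trims the observations until their tails are light enough. Lemma \ref{lem:dual} shows that the amount trimmed is at most about $R^\star$, and Lemma \ref{lem:primal} builds $\phi^\circ$ from the trimmed observations. Lemma \ref{lem:tree} evaluates it on a random tree.

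We use the following assumptions. The last two are needed only to pass from $R^\star$ to $\rho(\lambda)$.

1. Design Distribution: $\X$ is closed and convex. The measure $\pi$ is known and has density $e^{-\Psi}$ on $\X$, where $\Psi(x)+\beta|x|^2/2$ is convex for a known $\beta\geq0$. The log-concave case is $\beta=0$.

2. Bounded Mean: $\mu$ is Borel and $0\leq\mu\leq1$.

3. Bounded Variances: Replications are independent given the design, and their variances are at most a known $\overline\sigma^2$.

\medskip
Until Theorem \ref{thm:main} is proved, we replace $x$ by $\lambda x$, so that $\lambda=1$ and $\beta\leq1/\epsilon$. Define $a\in(0,1/10]$, $T$ and $\gamma$ by
$$10a\sqrt{\log(1/a)}=\epsilon,\qquad \frac1T=\frac1{a^2}+\beta,\qquad\gamma=1-\frac{a^3}{4}.$$
Then $\beta a^2\leq a$ and $1/a\leq C\epsilon^{-1}\sqrt{\log(1/\epsilon)}$. For $z\in\R^q$, let $\pi_z$ be the probability measure
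$$\pi_z(dx)\propto e^{-|x-z|^2/(2T)}\,\pi(dx).$$
If $\pi$ is uniform on a box, $\pi_z$ is a product of truncated normal laws. In general, its negative log-density remains convex after subtracting $|x|^2/(2a^2)$. The concentration inequality for such measures (see Bobkov and Ledoux \cite{bl}) states that, for every $1$-Lipschitz $f$ and every $b\in\R$,
\begin{equation}\label{eq:conc}
\int\exp\left\{b\left(f-\int f\,d\pi_z\right)\right\}d\pi_z\leq e^{a^2b^2/2}.
\end{equation}

The first lemma is a version, for the measures $\pi_z$, of Hamilton's gradient estimate for the heat equation \cite{hamilton}. Randomized smoothing \cite{crk} rests on a similar fact.

\begin{lemma}\label{lem:lip}
Tail Probabilities Give Lipschitz Functions: Let $p:\X\to[0,1]$ be Borel with $\int p\,d\pi>0$, and put $K(z)=-\log\int p\,d\pi_z$. Then $a\sqrt{2K}$ is $(1+\beta a^2)$-Lipschitz on $\R^q$.
\end{lemma}
\begin{proof}
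Let $m_z$ be the mean of $\pi_z$, and let $m_z'$ be the mean of the probability measure $e^{K(z)}p\,\pi_z$. Differentiating under the integral sign gives $\nabla K(z)=(m_z-m_z')/T$. For a unit vector $e$ and $b>0$, Jensen's inequality, the bound $p\leq1$ and \eqref{eq:conc} give
$$b\langle e,m_z'-m_z\rangle\leq\log\int e^{b\langle e,x-m_z\rangle}e^{K(z)}p(x)\,\pi_z(dx)\leq K(z)+\frac{a^2b^2}{2}.$$
Optimizing over $b$ and $e$ yields $|m_z'-m_z|\leq a\sqrt{2K(z)}$. Hence, for each $t>0$, the gradient of $a\sqrt{2K+t}$ has norm at most $a^2/T=1+\beta a^2$. Let $t\downarrow0$.
\end{proof}

Next, define the increasing function
$$g(s)=\begin{cases}a^2\exp(s/a-1/2),&s\leq a,\\ a^2\exp\{s^2/(2a^2)\},&s\geq a.\end{cases}$$
It equals $1$ at $s^\star=2a\sqrt{\log(1/a)}\in[a,1/2]$. Writing $s_+=\max(s,0)$, it satisfies
\begin{equation}\label{eq:g}
g(s)\leq a^2e^{s_+^2/(2a^2)},\qquad (\log g)'\geq\frac1a\ \text{ on }\R,\qquad(\log g)'\leq\frac2{a^2}\ \text{ on }(-\infty,2].
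\end{equation}
Let $F$ be the law of a random variable $W\in[0,1]$. Define $S_+(F)$ and $S_-(F)$ as the unique solutions of
$$\E\, g(S_+(F)-W)=1,\qquad\E\, g(W-S_-(F))=1,$$
and define
$$S_0(F)=\sup_{0\leq\theta\leq1}\left\{\theta-a\sqrt{2\log\frac1{\Prob(W\geq\theta)}}\right\}.$$
Terms with probability zero count as $-\infty$. We have $S_+\in[s^\star,1+s^\star]$, $S_-\in[-s^\star,1-s^\star]$ and $S_0\in[0,1]$.

\begin{lemma}\label{lem:stable}
Stability: Let $S$ be $S_+$, $S_-$, $S_0$ or the mean. Let $W,W'\in[0,1]$ have laws $F,F'$.

(a) If $|W-W'|\leq r$ almost surely, then $|S(F)-S(F')|\leq r$.

(b) If $0<\zeta\leq1/2$ and the two distribution functions differ everywhere by at most $\zeta^2e^{-2/a^2}$, then $|S(F)-S(F')|\leq\zeta$.
\end{lemma}
\begin{proof}
Both parts are clear for the mean. Part (a) for $S_\pm$ follows from the monotonicity of $g$. For $S_0$ it follows from $\Prob(W'\geq(\theta-r)_+)\geq\Prob(W\geq\theta)$ and symmetry.

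For (b), the function $w\mapsto g(S_+(F)-w)$ is monotone on $[0,1]$, with values between $0$ and $g(2)\leq e^{2/a^2}$. Integration by parts gives
$$|\E\, g(S_+(F)-W')-1|\leq\zeta^2.$$
By \eqref{eq:g}, the function $s\mapsto\log\E\, g(s-W')$ has slope at least $1/a$. Thus $|S_+(F)-S_+(F')|\leq2a\zeta^2\leq\zeta$. The argument for $S_-$ is the same.

In the definition of $S_0$, replace each probability by its maximum with $e^{-1/(2a^2)}$. The affected terms are non-positive both before and after this change, so $S_0$ is unchanged. The logarithms of the modified probabilities for $F$ and $F'$ differ by at most $\zeta^2$. Since $|\sqrt s-\sqrt t|\leq\sqrt{|s-t|}$, we get $|S_0(F)-S_0(F')|\leq\sqrt2a\zeta\leq\zeta$.
\end{proof}

Consider the following experiment. Draw $X\sim\pi$ and an observation $Y$ at $X$. Draw a \emph{center} $Z$ from the normal law with mean $X$ and covariance $TI_q$. Then draw $X'\sim\pi_Z$ and an observation $Y'$ at $X'$. The move from $X$ to $X'$ is one step of the sampler of Lee, Shen and Tian \cite{lst}. By Bayes' rule, $X$ has law $\pi_Z$ given $Z$. Therefore $(X,Y)$ and $(X',Y')$ are independent and identically distributed given $Z$. These explicit kernels define conditional laws given $X=x$ for every $x\in\X$, and given $Z=z$ for every $z\in\R^q$.

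The next equations are modeled on the damped scaling iteration for unbalanced optimal transport \cite{cpsv}, with $g$ in place of the exponential function.

\begin{lemma}\label{lem:fixed}
A Fixed Point: There are Borel functions $U:\X\to[0,2]$ and $V:\R^q\to[-1,1]$ with the following property. Put
$$u=\min\{Y,U(X)\},\qquad v=\max\{Y',V(Z)\}.$$
Let $F_x$ be the law of $v$ given $X=x$, and let $G_z$ be the law of $u$ given $Z=z$. Then, for all $x$ and $z$,
$$U(x)=\gamma S_+(F_x),\qquad V(z)=\gamma S_-(G_z).$$
\end{lemma}
\begin{proof}
Start from any Borel $V:\R^q\to[-1,1]$. Then $v\in[0,1]$, and the first equation defines $U$ with values in $[0,2]$. Hence $u\in[0,1]$, and the second equation defines a new $V$ with values in $[-1,1]$. Both functions are Borel, because their level sets are level sets of conditional expectations. By Lemma \ref{lem:stable}(a), this map is a $\gamma^2$-contraction in the supremum norm. It has a fixed point by Banach's theorem.
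\end{proof}

Thus $u$ trims an observation from above, and $v$ trims one from below. The mean amount trimmed is
$$H=\E(Y-u)+\E(v-Y').$$

\begin{lemma}\label{lem:dual}
Little Is Trimmed: $H\leq R^\star+4a$.
\end{lemma}
\begin{proof}
Let $\Gamma=g(u-v)$. We have $|U(x)-S_+(F_x)|\leq a^3/2$ and $|V(z)-S_-(G_z)|\leq a^3/2$. The last bound in \eqref{eq:g} therefore shows that
$$\int g(U(x)-w)\,F_x(dw)\quad\text{and}\quad\int g(w-V(z))\,G_z(dw)$$
both lie in $[e^{-a},e^a]$. The law of $v$ given $(X,Y)$ is $F_X$. Also $u\leq U(X)$, with equality when $u<Y$. Likewise, the law of $u$ given $(Z,Y')$ is $G_Z$, and $v\geq V(Z)$, with equality when $v>Y'$. Consequently,
\begin{equation}\label{eq:marg}
\begin{aligned}
\E(\Gamma\mid X,Y)&\leq e^a,&\qquad\E(\Gamma\mid X,Y)&\geq e^{-a}\ \text{ on }\{u<Y\},\\
\E(\Gamma\mid Z,Y')&\leq e^a,&\qquad\E(\Gamma\mid Z,Y')&\geq e^{-a}\ \text{ on }\{v>Y'\}.
\end{aligned}
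\end{equation}

Fix $\psi\in\M_1$ with values in $[0,1]$. Put $\bar\psi(z)=\int\psi\,d\pi_z$ and $\Delta=\psi(X)-\bar\psi(Z)$. Using first the lower bounds and then the upper bounds in \eqref{eq:marg},
\begin{equation}\label{eq:chain}
\begin{split}
e^{-a}H&\leq\E\left[\Gamma\,(Y-u+v-Y')\right]\\
&=\E\left[\Gamma\,(Y-\psi(X))\right]+\E\left[\Gamma\,(\bar\psi(Z)-Y')\right]+\E\left[\Gamma\,(\Delta-(u-v))\right]\\
&\leq e^a\,\E(Y-\psi(X))_++e^a\,\E(\bar\psi(Z)-Y')_++\E\left[\Gamma\,(\Delta-(u-v))_+\right].
\end{split}
\end{equation}
By \eqref{eq:conc}, $\E|\Delta|\leq a$ and $\Prob(\Delta>s)\leq e^{-s^2/(2a^2)}$ for $s\geq0$. Since $(Z,Y')$ has the same law as $(Z,Y)$,
$$\E(\bar\psi(Z)-Y')_+\leq\E(\psi(X)-Y)_++a.$$
The first two terms on the last line of \eqref{eq:chain} thus add up to at most $e^a(R(\psi)+a)$.

For $s\leq t$, \eqref{eq:g} gives $g(t)\geq g(s)e^{(t-s)/a}\geq g(s)(t-s)/a$. So the third term is at most $a\,\E g(\Delta)$. Because $\Delta\leq1$,
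$$\E g(\Delta)\leq a^2\left(1+\int_0^1\frac{s}{a^2}\,e^{s^2/(2a^2)}\,\Prob(\Delta>s)\,ds\right)\leq a^2+\frac12\leq1.$$
Taking the infimum over $\psi$ gives $H\leq e^{2a}(R^\star+a)+ae^a$. The constant function $1/2$ shows that $R^\star\leq1/2$. As $a\leq1/10$, the claim follows.
\end{proof}

We can now define the fitted function. With $\xi$ standard normal in $\R^q$, set
$$\Lambda(z)=S_0(G_z),\qquad\phi^\circ(x)=\frac{\E\Lambda(x+\sqrt T\xi)}{1+\beta a^2}.$$

\begin{lemma}\label{lem:primal}
The Fit Is Nearly Optimal: $\phi^\circ\in\M_1$, $0\leq\phi^\circ\leq1$ and $R(\phi^\circ)\leq R^\star+\epsilon$.
\end{lemma}
\begin{proof}
For each $\theta$, we have $\Prob(u\geq\theta\mid Z=z)=\int p_\theta\,d\pi_z$, where $p_\theta(x)=\Prob(u\geq\theta\mid X=x)$. If $\int p_\theta\,d\pi=0$, the corresponding term of $S_0(G_z)$ is $-\infty$ for all $z$. By Lemma \ref{lem:lip}, every other term is $(1+\beta a^2)$-Lipschitz in $z$. The same holds for their supremum $\Lambda$, which takes values in $[0,1]$. This proves the first two claims.

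The definition of $S_0$ gives $\Prob(u\geq\Lambda(Z)+s\mid Z)\leq e^{-s^2/(2a^2)}$ for all $s\geq0$. Integrating over $s$,
\begin{equation}\label{eq:below}
\E(u-\Lambda(Z))_+\leq2a.
\end{equation}

For a bound in the other direction, fix $z$ and $\theta$, and write $s=S_-(G_z)$. Suppose that $P=\Prob(u\geq\theta\mid Z=z)$ is positive. The equation defining $S_-$ implies $P\,g(\theta-s)\leq1$. If $\theta-s\geq a$, this reads
$$\frac{(\theta-s)^2}{2a^2}\leq\log\frac1P+2\log\frac1a,$$
and so $\theta-a\sqrt{2\log(1/P)}\leq s+s^\star$. If $\theta-s<a$, the same inequality holds because $s^\star\geq a$. Hence $\Lambda(z)\leq S_-(G_z)+s^\star\leq V(z)+a+s^\star$, and
\begin{equation}\label{eq:above}
\Lambda(Z)\leq v+a+s^\star.
\end{equation}

Since $(Z,Y)$ and $(Z,Y')$ have the same law, \eqref{eq:below} and \eqref{eq:above} give
$$\E|Y-\Lambda(Z)|=\E(Y-\Lambda(Z))_++\E(\Lambda(Z)-Y')_+\leq H+3a+s^\star.$$
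The increment $Z-X$ is independent of $(X,Y)$. By Jensen's inequality, $R(\phi^\circ)\leq\E|Y-\Lambda(Z)|+\beta a^2$. Lemma \ref{lem:dual} and the bound $\beta a^2\leq a$ now yield
$$R(\phi^\circ)\leq R^\star+8a+s^\star\leq R^\star+10a\sqrt{\log(1/a)}=R^\star+\epsilon.\qedhere$$
\end{proof}

It remains to evaluate $\phi^\circ(x)$. We use a random tree, as in the sparse sampling method of Kearns, Mansour and Ng \cite{kmn}. Set
$$L=2+\lceil2a^{-3}\log(2/\delta)\rceil,\qquad\zeta=\frac{a^3\delta}{12},\qquad\omega=\zeta^2e^{-2/a^2},\qquad m=\lceil16L^2\omega^{-4}\rceil.$$

The root is the covariate $x$, of generation $0$. A covariate $y$ of generation $j<L$ has as children $m$ centers of generation $j+1$, drawn independently from the normal law with mean $y$ and covariance $TI_q$. A center $z$ of generation $j$ has as children $m$ covariates of generation $j$, drawn independently from $\pi_z$. Take one observation $Y_y$ at each covariate $y$ other than the root. For a center $z$, let $Y_z'$ be the observation at its first child. The tree does not depend on the observations, so this design is single-stage.

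The estimate is computed from the leaves to the root.
\begin{enumerate}
\item At each center $z$ of generation $L$, set $\hat V_z=0$.
\item At each covariate $y$ of generation $1,\ldots,L-1$, set $\hat U_y=\gamma S_+(\hat F_y)$. Here $\hat F_y$ is the empirical law of $\max\{Y'_z,\hat V_z\}$ over the children $z$ of $y$.
\item At each center $z$ of generation $1,\ldots,L-1$, set $\hat V_z=\gamma S_-(\hat G_z)$. Here $\hat G_z$ is the empirical law of $\min\{Y_y,\hat U_y\}$ over the children $y$ of $z$.
\item Average $S_0(\hat G_z)$ over the children $z$ of the root, divide by $1+\beta a^2$, and call the result $\tilde\phi(x)$.
\end{enumerate}

\begin{lemma}\label{lem:tree}
Evaluation on the Tree: For every $x\in\X$, $\Prob(|\tilde\phi(x)-\phi^\circ(x)|>\delta)\leq1/4$. The tree uses at most $N(\epsilon,\delta)$ observations.
\end{lemma}
\begin{proof}
At each node treated in steps 2 and 3, define the \emph{ideal sample} by replacing $\hat V_z$ with $V(z)$ and $\hat U_y$ with $U(y)$ in the values of its children. Given the location of the node, this sample consists of $m$ independent draws from $F_y$ or $G_z$, respectively. At the root, the ideal sample consists of the values $\Lambda(z)$ at its children. These are independent copies of $\Lambda(x+\sqrt T\xi)$.

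By the Dvoretzky--Kiefer--Wolfowitz inequality (see Massart \cite{massart}), the empirical distribution function of $m$ independent draws is uniformly within $\omega$ of the true one, except with probability at most $2e^{-2m\omega^2}$. At most $m^{2L}$ nodes have children, and $2L\log m\leq2L\sqrt m\leq m\omega^2/2$. By the union bound, all ideal samples have this accuracy, except with probability at most
$$2m^{2L}e^{-2m\omega^2}\leq2e^{-m\omega^2}\leq\frac14.$$

Suppose that they do. By the two parts of Lemma \ref{lem:stable}, if the values $\hat U$ or $\hat V$ at the children of a node have error at most $r$, then the value at that node has error at most $\gamma(r+\zeta)$. The error at the centers of generation $L$ is at most $1$. There are $2L-3$ updates from these centers to the covariates of generation $1$. The error of $\hat U$ in generation $1$ is therefore at most $\gamma^{2L-3}+\zeta/(1-\gamma)$. Applying Lemma \ref{lem:stable} to $S_0$, and then to the mean, gives
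$$|\tilde\phi(x)-\phi^\circ(x)|\leq\gamma^{2L-3}+\frac{4\zeta}{a^3}+2\zeta\leq\frac\delta2+\frac\delta2=\delta.$$

The number of observations is at most $2m^{2L}$. Its logarithm is at most
$$Ca^{-3}\log(1/\delta)\left\{a^{-2}+\log(1/\delta)\right\}\leq C\epsilon^{-5}\log^4(1/\delta).\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For (a), use Lemma \ref{lem:primal}, and let $\hat\phi(x)$ be the median of $\tilde\phi(x)$ over $2\lceil4\log(1/\alpha)\rceil+1$ independent trees. Lemma \ref{lem:tree} and Hoeffding's inequality bound the error probability by $\alpha$.

For (b), draw $k=\lceil18/\epsilon^2\rceil$ independent copies $(X_i,Y_i)$ of $(X,Y)$. Apply (a) at each $X_i$, with both accuracies equal to $\epsilon/3$ and error probability $1/(8k)$. By Chebyshev's inequality, $k^{-1}\sum_i|Y_i-\phi^\circ(X_i)|$ is within $\epsilon/3$ of $R(\phi^\circ)$ with probability at least $7/8$. Hence $k^{-1}\sum_i|Y_i-\hat\phi(X_i)|$ is within $\epsilon$ of $R^\star$ with probability at least $3/4$. Take a median of independent repetitions as before. The extra factors in the budget are absorbed by enlarging $C$.
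\end{proof}

We now return to the mean function. Under Assumptions 2 and 3, let an observation at $x$ be the average of $n$ replications, clipped to $[0,1]$. Then $\E|Y-\mu(X)|\leq\overline\sigma/\sqrt n$, and so
\begin{equation}\label{eq:noise}
\left|R(\phi)-\int|\phi-\mu|\,d\pi\right|\leq\frac{\overline\sigma}{\sqrt n}\qquad\text{for every bounded }\phi.
\end{equation}
Both parts of Theorem \ref{thm:main} therefore hold with $\int|\phi-\mu|\,d\pi$ and $\rho(\lambda)$ in place of $R(\phi)$ and $R^\star$. The number of replications is at most $1+\overline\sigma^2$ times the stated budget, after enlarging $C$.

\begin{corollary}\label{cor:band}
Two-Sided Confidence Bounds: Let $0<\lambda_-\leq\lambda_+$ and $\epsilon,\alpha\in(0,1/2]$. Suppose that Assumptions 1--3 hold with $\beta\leq\lambda_-^2/\epsilon$, and put $J=1+\lfloor\epsilon^{-1}\log(\lambda_+/\lambda_-)\rfloor$. A single-stage design with at most $J(1+\overline\sigma^2)N(\epsilon,\epsilon)\log(J/\alpha)$ replications yields a function $\hat\rho$ such that
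$$\Prob\left(\sup_{\lambda_-\leq\lambda\leq\lambda_+}|\hat\rho(\lambda)-\rho(\lambda)|\leq\epsilon\right)\geq1-\alpha.$$
On this event, for all $\eta\geq0$ and all $\lambda\in[\lambda_-,\lambda_+]$,
$$\hat\rho(\lambda)>\eta+\epsilon\ \Longrightarrow\ \lambda\leq\lambda_\eta,\qquad\hat\rho(\lambda)\leq\eta-\epsilon\ \Longrightarrow\ \lambda\geq\lambda_\eta,$$
and one of the two conditions holds unless $|\rho(\lambda)-\eta|\leq2\epsilon$.
\end{corollary}
\begin{proof}
Let $\lambda\leq\lambda'$, and let $\phi\in\M_{\lambda'}$ take values in $[0,1]$. Then $1/2+(\lambda/\lambda')(\phi-1/2)$ belongs to $\M_\lambda$. It follows that
$$0\leq\rho(\lambda)-\rho(\lambda')\leq\frac{1-\lambda/\lambda'}{2}.$$
Use Theorem \ref{thm:main}(b) and \eqref{eq:noise} to estimate $\rho$ at each point $\lambda_-e^{j\epsilon}$, $0\leq j<J$, with accuracy $\epsilon/2$ and error probability $\alpha/J$. Let $\hat\rho(\lambda)$ be the estimate at the largest of these points not exceeding $\lambda$. The union bound gives the first claim. The others follow because $\rho$ is non-increasing.
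\end{proof}

\begin{corollary}\label{cor:screen}
Screening with an Estimated Constant: Choose $\lambda\in[\lambda_-,\lambda_+]$ in any way from the output of Corollary \ref{cor:band}, and put $r=\hat\rho(\lambda)+2\epsilon$. Run an independent experiment with $X_1,\ldots,X_k$ drawn from $\pi$, and with $n_i\geq2$ normal replications of positive variance at $X_i$. Discard the set $\mathcal S$ of covariates $x$ for which
$$\inf\{d^1(\phi):\phi\in\M_\lambda,\ \phi(x)\geq c\}>D_\alpha+\frac{kr}{\alpha}\max_i\frac{\sqrt{n_i}}{\hat\sigma_i}.$$
Then, with probability at least $1-3\alpha$,
$$\int_{\mathcal S}(\mu-c)_+\,d\pi\leq r\leq\rho(\lambda)+3\epsilon.$$
\end{corollary}
\begin{proof}
Condition on the first experiment, and suppose that the event of Corollary \ref{cor:band} holds. Then $\rho(\lambda)<r\leq\rho(\lambda)+3\epsilon$, so some $\psi\in\M_\lambda$ has $\int|\psi-\mu|\,d\pi\leq r$. By Markov's inequality and the definition of $D_\alpha$, with probability at least $1-2\alpha$,
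$$\sum_{i=1}^k|\psi(X_i)-\mu(X_i)|\leq\frac{kr}{\alpha}\qquad\text{and}\qquad d^1(\mu)\leq D_\alpha.$$
In that case $d^1(\psi)$ does not exceed the cutoff, and so $\psi<c$ on $\mathcal S$. Thus $(\mu-c)_+\leq|\mu-\psi|$ on $\mathcal S$.
\end{proof}

\begin{corollary}\label{cor:loss}
General Convex Losses: Suppose that a run at $x$ reveals a random convex $1$-Lipschitz function $\ell:[0,1]\to\R$ with $\ell(0)=0$. Then Theorem \ref{thm:main} holds for the criterion $\E\ell(\phi(X))$, minimized over the functions in $\M_\lambda$ with values in $[0,1]$.
\end{corollary}
\begin{proof}
Given $\ell$, draw $Y\in[0,1]$ with $\Prob(Y\leq s\mid\ell)=(1+\ell'(s+))/2$ for $0\leq s<1$. Comparing right derivatives shows that $\E(|Y-s|-Y\mid\ell)=\ell(s)$. Hence $\E\ell(\phi(X))=R(\phi)-\E Y$, and $\E Y$ is estimated by a sample mean.
\end{proof}

Corollary \ref{cor:loss} covers squared error and quantile losses. It also covers the population version of the standardized discrepancy in \cite{keslin}. To see this, let $\pi$ be log-concave, and take $n>3$ normal replications per point, with variances in $[\underline\sigma^2,\overline\sigma^2]$ and $\underline\sigma>0$. The weight $W=\sqrt n/\hat\sigma$ has $\E W^2\leq3n/\underline\sigma^2$. For $B>0$, take
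$$\ell(s)=\min(W/B,1)\,(|\hat\mu-s|-|\hat\mu|).$$
Clipping $\phi$ to $[0,1]$ does not increase $\E d^1(\phi)$, because the expected loss at $x$ increases with $|\phi(x)-\mu(x)|$. For clipped $\phi$, the quantity $\E d^1(\phi)/k$ differs from $B\,\E\ell(\phi(X))+\E(W|\hat\mu|)$ by at most $\E(W-B)_+\leq\E W^2/(4B)$. The term $\E(W|\hat\mu|)$ is estimated by a sample mean. Thus $\inf_{\phi\in\M_\lambda}\E d^1(\phi)/k$ can also be estimated with a budget free of $q$, $\lambda$ and $\pi$.

\section{Design Lower Bound Proofs}

We now show that independent designs cannot give Theorem \ref{thm:main}, and that no single-stage design can give it with a budget polynomial in $1/\epsilon$. Both statements hold even for a simulation without noise. Call a procedure \emph{$\epsilon$-accurate} if, for every Borel $\mu:\X\to[0,1]$, it estimates $\rho(\lambda)$ to within $\epsilon$ with probability at least $3/4$ from the exact values of $\mu$ at $k$ design points.

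The construction for part (b) adapts the hidden-direction method of Pallavoor, Raskhodnikova and Waingarten \cite{prw}, in the Gaussian form used for convex sets by Chen et al.\ \cite{cdnsw}.

\begin{theorem}\label{thm:lower}
(a) Let $\pi$ be uniform on $[0,1]^q$, $\lambda=2q$ and $\epsilon<1/10$. Every $\epsilon$-accurate procedure whose design points are drawn independently from $\pi$ has $k\geq2^{q/2}$.

(b) Let $\pi$ be standard normal on $\R^q$ and $\lambda=1/5$. There is an absolute constant $c_0>0$ such that, for every sufficiently small $\epsilon$ and all sufficiently large $q$, every $\epsilon$-accurate single-stage procedure has $k\geq\exp(c_0\epsilon^{-1/2})$.
\end{theorem}
\begin{proof}
Both parts use a rapidly oscillating sign function $\chi$. Partition $\R^q$ into cubes of side $h$, and cut each cube into two equal halves. Give the halves the values $1$ and $-1$, in an order chosen by an independent fair coin for each cube. If $f_h$ is obtained by averaging $f\in L^1(\R^q)$ over each cube, then
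\begin{equation}\label{eq:osc}
\left|\int f\chi\,dx\right|\leq\|f-f_h\|_{L^1}\longrightarrow0\qquad\text{as }h\to0.
\end{equation}
The convergence is uniform over the coins and over compact subsets of $L^1(\R^q)$. By the Arzel\`a--Ascoli theorem, the functions in $\M_\lambda$ with values in $[0,1]$ form a compact subset of $L^1(\pi)$. Below, $\phi$ ranges over this set, and $h$ is chosen last.

\medskip
(a) Let $b(x)=\min\{1,\,4q\min_i|x_i-1/2|\}$. Then $\int b\,d\pi\geq(1-1/(2q))^q\geq1/2$. The hyperplanes $x_i=1/2$ cut $\X$ into $2^q$ parts. Let $\xi(x)$ be constant on each part, with independent fair signs as values. Set
$$\mu_0=\frac{1+b\xi}{2},\qquad\mu_1=\frac{1+b\chi}{2}.$$
The function $b$ vanishes on the hyperplanes, so $\mu_0\in\M_{2q}$. For small $h$, \eqref{eq:osc} gives
$$\int|\mu_1-\phi|\,d\pi\geq\int\chi(\mu_1-\phi)\,d\pi=\frac12\int b\,d\pi+\int\chi\left(\frac12-\phi\right)d\pi\geq\frac15$$
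for all $\phi$. An accurate procedure therefore distinguishes the two cases, and the two laws of the data are at total variation distance at least $1/2$. These laws agree given any design whose points lie in distinct parts and in distinct cubes. Letting $h\to0$, we obtain $\binom k22^{-q}\geq1/2$, and hence $k\geq2^{q/2}$.

\medskip
(b) Put $A=6000\epsilon$, $\tau=(15A)^{-1/2}$ and $\kappa=\sqrt{\lambda^2-A^2\tau^2}$. Then $\tau$ is large when $\epsilon$ is small, and
$$\kappa\geq\lambda-A^2\tau^2/\lambda=\lambda-A/3.$$
Let $\bar\Phi$ be the standard normal tail function and $J=\lfloor1/(2\bar\Phi(\tau-1/\tau))\rfloor$. Mills' ratio gives
\begin{equation}\label{eq:mills}
J\leq C\tau e^{\tau^2/2},\qquad J\,\bar\Phi(\tau+1/\tau)\longrightarrow e^{-2}/2\quad\text{as }\tau\to\infty.
\end{equation}

Draw a uniformly random orthonormal family $e_0,\ldots,e_J$, and write $s_i=\langle e_i,x\rangle$. Define the disjoint open cells
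$$C_i=\{x:s_i>\tau,\ s_j<\tau\text{ for all }j\in\{1,\ldots,J\}\setminus\{i\}\},\qquad1\leq i\leq J.$$
Draw independent fair signs $\xi_1,\ldots,\xi_J$. Let $f(x)=\xi_i\min\{1,\tau\operatorname{dist}(x,C_i^c)\}$ on $C_i$, and let $f=0$ outside the cells. This function is $\tau$-Lipschitz and does not depend on $s_0$. It equals $\xi_i$ when $s_i\geq\tau+1/\tau$ and $s_j\leq\tau-1/\tau$ for all other $j\geq1$. That set has measure at least $\bar\Phi(\tau+1/\tau)/2$. For large $\tau$, at least a third of the signs are negative with probability at least $0.9$. By \eqref{eq:mills}, we then have $\pi(f=-1)\geq1/100$.

Let $\mathcal B=\{x:|x|^2\leq(1+\tau^{-2})q\}$ and $\mathcal I=\{x\in\mathcal B:1\leq|s_0|\leq2\}$. On $\mathcal I$, define
$$\mu_0=\frac12+\kappa s_0+Af,\qquad\mu_1=\frac12+\kappa s_0-\operatorname{sign}(s_0)Af.$$
Outside $\mathcal I$, let both functions equal $(1+\chi)/2$. For small $\epsilon$, both take values in $[0,1]$.

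We first compare the two values of $\rho(\lambda)$. Outside $\mathcal I$ we have $|\mu_j-\phi|=1/2+\chi(1/2-\phi)$. By \eqref{eq:osc}, this region contributes $\pi(\mathcal I^c)/2+o(1)$ as $h\to0$, uniformly over $\phi$ and over the compact set of orthonormal families. The number $\pi(\mathcal I^c)$ is not random. The formula for $\mu_0$ on $\mathcal I$ defines a function on $\R^q$ with Lipschitz constant at most $\sqrt{\kappa^2+A^2\tau^2}=\lambda$. After clipping it, we find that $\rho(\lambda)=\pi(\mathcal I^c)/2+o(1)$ for $\mu_0$.

For $\mu_1$, pair each $x$ having $s_0\in[-2,-1]$ and $f(x)=-1$ with $x+3e_0$. The formula for $\mu_1$ increases by $3\kappa+2A\geq3\lambda+A$ between these points. The errors of any $\phi$ at the two points therefore add up to at least $A$. The standard normal density exceeds $0.053$ on $[-2,2]$, and $\pi(\mathcal B^c)\to0$ as $q\to\infty$. Hence, when $\pi(f=-1)\geq1/100$ and $q$ is large,
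$$\int_{\mathcal I}|\mu_1-\phi|\,d\pi\geq\frac{0.053A}{100}-\pi(\mathcal B^c)\geq3\epsilon.$$
For small $h$, the two values of $\rho(\lambda)$ then lie in fixed ranges that are more than $2\epsilon$ apart. So an accurate procedure forces the total variation distance between the two laws of the data to be at least $0.9\cdot\frac34-\frac14>0.4$.

We next bound this distance from above. Fix the design, which is independent of the construction. Call a pair of design points \emph{revealing} if both lie in $\mathcal I$ and in the same cell, and their values of $s_0$ have opposite signs. If no pair is revealing, the data have the same law under $\mu_0$ and $\mu_1$, given the orthonormal family. Indeed, one set of data turns into the other when we flip $\xi_i$ for each cell whose design points in $\mathcal I$ have $s_0>0$.

For $x,x'\in\mathcal B$, put $r_\pm=|x\pm x'|^2/(4q)$. The parallelogram law gives $r_++r_-\leq1+\tau^{-2}$. If the pair is revealing, then
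$$\left|\left\langle e_0,\frac{x-x'}2\right\rangle\right|\geq1\qquad\text{and}\qquad\left\langle e_i,\frac{x+x'}2\right\rangle>\tau\ \text{ for some }i\geq1.$$
In particular, we may assume that $r_\pm>0$. For a uniform unit vector $e$ in $\R^n$ and $t>0$, the spherical cap bound states that $\Prob(\langle e,y\rangle\geq t)\leq e^{-nt^2/(2|y|^2)}$ (see Ball \cite[Lemma 2.2]{ball}). Given $e_0$, each $e_i$ is uniform on the unit sphere of $e_0^\perp$. The pair is therefore revealing with probability at most
$$2\exp\left(-\frac1{2r_-}\right)J\exp\left(-\frac{(1-1/q)\tau^2}{2r_+}\right).$$
For $q\geq\tau^2$,
$$\frac{1-1/q}{r_+}\geq\left(1-\frac1q\right)(2-r_+)\geq1+r_--3\tau^{-2}.$$
Together with \eqref{eq:mills}, this bounds the probability by
$$C\tau\exp\left(-\frac1{2r_-}-\frac{\tau^2r_-}2\right)\leq C\tau e^{-\tau}.$$
The union bound over pairs gives $0.4\leq Ck^2\tau e^{-\tau}$. Since $\tau=1/(300\sqrt\epsilon)$, the result follows.
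\end{proof}

\end{document}
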